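\documentclass[12pt,onecolumn,draftclsnofoot,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,cite}
\theoremstyle{remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\pe}{p_{\mathrm{e}}}
\newcommand{\pn}{p_{\mathrm{n}}}
\newcommand{\po}{p_{\mathrm{o}}}
\newcommand{\pt}{p_{\mathrm{t}}}

\begin{document}
\title{Near-Logarithmic Expected Regret and the Price of Negative Transfer for the Transfer Actor-Critic Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transfer actor-critic algorithm (TACT) of Li \textit{et al.} comes with an asymptotic convergence theorem that needs a large temperature and a wide projection interval. That theorem gives no rate and does not measure the effect of the transferred policy. We show that once the lower end of the projection is removed, TACT has expected regret $(\Gamma+o(1))(\log T)^{1/(1-b)}$ in every finite irreducible Markov decision process. Here $b\in(0,1)$ is the exponent of the actor step size, the critic step size decays sufficiently slowly, and $\Gamma$ is explicit. The result holds at every temperature, and one schedule serves all instances. The last iterate has value gap $T^{-1+o(1)}$. Transferred preferences of size $M$, measured in units of the temperature, add at most $e^{(1+o(1))M}$ to the regret bound, and this exponent is attained. Finally, with the original symmetric projection the expected regret can be $T^{1/3-o(1)}$ or worse, however the projection level is chosen.
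\end{abstract}

\section{Introduction}
A cellular network can save much of its energy by putting lightly loaded base stations (BSs) to sleep \cite{son}. Since future traffic is unknown, Li, Zhao, Chen, Palicot and Zhang \cite{tact} modeled BS switching as a Markov decision process (MDP) and proposed the transfer actor-critic algorithm (TACT). It is the one-step actor-critic of \cite{sutton}, run with visit-count step sizes, whose action preferences are mixed with preferences learned in another task. Their main result \cite[Theorem 4]{tact} builds on Konda and Borkar \cite{kb}. It states that TACT converges for any transferred knowledge, provided that the temperature and the projection level are large enough and the transfer rate vanishes faster than the actor step size.

A controller that learns on a live network pays for every poor decision, so convergence is only a first requirement. The analysis in \cite{tact} relies on each action being taken in a positive fraction of the stages, which makes the accumulated excess cost, or regret, grow linearly. It also leaves open how much harm a misleading transferred policy can do.

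Quantitative results for actor-critic methods have appeared since. The closest is due to Singh, Borkar and Moulines \cite{sbm}. For a projected algorithm of Konda--Borkar type on one trajectory, they prove an almost sure value gap $O(T^{-1}\log T)$ relative to the best policy that the projection allows. Hamza and Chen \cite{hc} and Kumar \textit{et al.} \cite{kumar} reach the true optimum with sample complexity of order $\epsilon^{-2}$, up to logarithms, using off-policy data and momentum, respectively.

Polylogarithmic expected regret of Boltzmann-type rules has been studied mainly for bandits. For softmax policy gradient with a constant step size, it requires the step size to be tuned to the unknown gaps \cite{baudry,lattimore}. Other bandit rules obtain it through per-arm or state-dependent rates \cite{cesa,denisov}, or through added exploration phases \cite{gupta}. In MDPs, logarithmic or polylogarithmic regret with explicit constants is known for algorithms that use exploration bonuses \cite{yang,dann}. We know of no published bound of this kind for a plain one-step actor-critic, which has no bonuses, importance weights or forced exploration.

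This paper proves such a bound for TACT. The only change to the update rules is that preferences are clipped from above but not from below. There are three contributions.
\begin{itemize}
\item Firstly, we replace asymptotic convergence by an exact regret law (Theorem \ref{th:main}). With actor step size $\beta_0n^{-b}$, the regret is asymptotic to $\Gamma(\log T)^{1/(1-b)}$, almost surely and in expectation. The temperature is arbitrary, optimal actions may be tied, and the transfer rate may decay more slowly than the actor step size. The exponent can be brought arbitrarily close to $1$, which is the limit set by the Lai--Robbins bound \cite{lai}.
\item Secondly, we give a finite-time bound that is uniform in the transferred policy, and we show that its exponential dependence on that policy is sharp (Theorem \ref{th:transfer}).
\item Thirdly, we show that the projection has to be changed. Every symmetric projection can incur polynomial regret, and omitting the projection can give nearly linear regret (Theorem \ref{th:proj}).
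\end{itemize}

Section \ref{sec:model} states the problem and Section \ref{sec:ac} recalls the actor-critic framework. Section \ref{sec:tact} formulates the algorithm and proves the main theorem. Section \ref{sec:perf} contains the lower bounds, and Section \ref{sec:conc} concludes. Table \ref{tb:sym} lists the main symbols.

\begin{table}
\centering
\caption{Main symbols.}\label{tb:sym}
\begin{tabular}{r|l}
\toprule
Symbol & Meaning\\
\midrule
$N_k(s)$, $N_k(s,a)$ & Visits to $s$ and uses of $(s,a)$ before stage $k$\\
$\pn$, $\pe$, $\po$ & Native, exotic (transferred) and overall preferences\\
$\alpha$, $\beta$, $\zeta$ & Critic step size, actor step size and transfer rate\\
$\tau$, $M$ & Temperature and transfer size $\|\pe\|/\tau$\\
$A_v$, $\Delta$ & Advantage with respect to $v$ and optimality gap\\
$x_k$, $u_k$ & Normalized native and overall preferences\\
$T$, $L$, $m$ & Horizon, $\log T$ and $|\cS||\cA|$\\
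\bottomrule
\end{tabular}
\end{table}

\section{System model and problem formulation}\label{sec:model}
\subsection{System model}
The state set $\cS$ and the action set $\cA$ are finite, and $m=|\cS||\cA|$. In BS switching, a state is a vector of quantized traffic loads and an action is an on/off pattern. At stage $k=0,1,\dots$ the controller observes $s_k$ and chooses $a_k$. A cost $c_k\in[0,1]$ and the next state $s_{k+1}$ are then drawn from a law that depends only on $(s_k,a_k)$. We write $\bar c(s,a)$ for the mean cost, $\mathcal P$ for the transition kernel, and $\cF_k$ for the history up to and including $s_k$. Unmarked norms are supremum norms.

\begin{assumption}\label{as:mdp}
Every deterministic stationary strategy induces an irreducible chain on $\cS$.
\end{assumption}

\subsection{Problem formulation}
Fix a discount factor $\gamma\in[0,1)$. Let $V^\pi$ be the expected discounted cost of a stationary strategy $\pi$, and let $V^*$ be its minimum. The gap of a pair and the regret are
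\[
\Delta(s,a)=\bar c(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V^*(s')-V^*(s),\qquad R_T=\sum_{k<T}\Delta(s_k,a_k).
\]
A pair is \emph{suboptimal} if its gap is positive. We assume that such a pair exists, and we denote the smallest positive gap by $\Delta_{\min}$. With one state, $R_T$ is the usual bandit pseudo-regret. The aim is to keep $\E R_T$ small without knowing the model.

\section{The reinforcement learning framework}\label{sec:ac}
\subsection{Markov decision process}
For $v\in\mathbb R^{\cS}$ put $A_v(s,a)=\bar c(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)v(s')-v(s)$. Then $\Delta=A_{V^*}$ and $\|A_v-A_{v'}\|\le2\|v-v'\|$. Every $V^\pi$ lies in $\mathcal V=[0,1/(1-\gamma)]^{\cS}$, and $\pi\mapsto V^\pi$ is Lipschitz. We use the standard relations
\begin{equation}\label{eq:bellman}
V^\pi-v=(I-\gamma\mathcal P_\pi)^{-1}\sum_a\pi(\cdot,a)A_v(\cdot,a),\qquad
\|v-V^*\|\le\frac{\max_s|\min_aA_v(s,a)|}{1-\gamma}.
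\end{equation}

\subsection{The actor-critic updates}
Let $N_k(s)$ count the visits to $s$, and $N_k(s,a)$ the uses of $(s,a)$, before stage $k$. As in \cite{tact}, each stage has three steps.

(i) Action selection: $a_k$ is drawn from $\pi_k(s_k,\cdot)$, where $\pi_k(s,a)\propto\exp(\po^{(k)}(s,a)/\tau)$ and $\tau>0$. The overall preference $\po^{(k)}$ is defined in \eqref{eq:overall} below.

(ii) Value update: with $\delta_k=c_k+\gamma V_k(s_{k+1})-V_k(s_k)$ and $\alpha_k=\alpha(N_{k+1}(s_k))$,
\[
V_{k+1}(s_k)=V_k(s_k)+\alpha_k\delta_k.
\]

(iii) Policy update: the native preference becomes
\[
\pn^{(k+1)}(s_k,a_k)=\pn^{(k)}(s_k,a_k)-\beta(N_{k+1}(s_k,a_k))\,\delta_k.
\]
All other entries are unchanged. The initial values $V_0$ and $\pn^{(0)}$ are arbitrary.

\section{Transfer actor-critic algorithm with a one-sided projection}\label{sec:tact}
\subsection{Motivation and formulation}
Given transferred preferences $\pe$, TACT sets
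\begin{equation}\label{eq:overall}
\po^{(k)}(s,a)=\Big[\big(1-\zeta(N_k(s,a))\big)\pn^{(k)}(s,a)+\zeta(N_k(s,a))\,\pe(s,a)\Big]_{p_-}^{p_+},
\end{equation}
where the brackets denote projection onto $[p_-,p_+]$. In \cite{tact}, $p_\pm=\pm\pt$. The lower limit forces the controller to keep using bad actions at a constant rate. The upper limit prevents a mediocre action from shutting out the others. Except in Theorem \ref{th:proj}, we therefore take
\[
p_-=-\infty,\qquad p_+\in\mathbb R\ \text{arbitrary}.
\]

\begin{assumption}\label{as:step}
The schedules satisfy the following conditions.
\begin{itemize}
\item $\beta(n)=\beta_0n^{-b}$, where $\beta_0>0$ and $0<b<1$.
\item $\alpha(n)\in(0,1]$ is nonincreasing, $\alpha(n)=n^{-\omega+o(1)}$ with $0\le\omega<b^m$, and $\alpha(n)\le n^{-1/\log\log n}$ for large $n$.
\item $\zeta(n)\in[0,1]$ and $\zeta(n)=O(n^{-z})$ for some $z>0$. Decreasing $z$, we may assume $z\le b$.
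\end{itemize}
\end{assumption}

The choice $\alpha(n)=(n+15)^{-1/\log\log(n+15)}$ is admissible for every $b$ and every MDP. The power $\alpha(n)=n^{-\omega}$ is admissible for $0<\omega<b^m$, which includes square-summable pairs of schedules when $b$ is close to $1$.

Put $M=\|\pe\|/\tau$ and $\lambda=\beta_0/\tau$. For each pair define
\[
x_k=\frac{\pn^{(k)}-p_+}{\tau},\qquad y=\frac{\pe-p_+}{\tau},\qquad u_k=(1-\zeta(N_k))x_k+\zeta(N_k)y.
\]
Then $\pi_k(s,a)\propto e^{u_k(s,a)\wedge0}$, where $\wedge$ denotes the minimum. The $j$th use of a pair changes its $x$ by $-\lambda j^{-b}\delta_k$. The \emph{level} of a use is the value of $x$ just before it.

\subsection{Convergence analysis}
Assumptions \ref{as:mdp} and \ref{as:step} hold from now on. The usual two-time-scale argument is not available, because a rarely used action has a step size much larger than that of the critic. We first bound the preferences from below. We then show that the critic must stay nearly constant for a long period, that this can happen only near $V^*$, and that it remains near $V^*$ afterwards.

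Let $T$ be large, $L=\log T$, $\ell=\lceil L^2\rceil$ and $H=L^{1-bz/10}$. Constants $C$, asymptotic notation and the meaning of ``large'' are deterministic. They may depend on the MDP, the schedules, $\tau$, $p_+$, the initial values and parameters fixed before $T$, \emph{but not on $\pe$}. An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $Q$, it fails with probability at most $C_QT^{-Q}$. This property is preserved under polynomially many intersections with uniform constants.

By induction, $\|V_k\|\le\max\{\|V_0\|,1/(1-\gamma)\}$. Hence $|\delta_k|\le C$, and
\begin{equation}\label{eq:basic}
|x_k(s,a)|\le C(N_k(s,a)+1)^{1-b},\qquad
\Big|\sum_{\text{first $n$ visits to $s$}}\delta_k\Big|\le\frac{C}{\alpha(n)}.
\end{equation}
The second bound follows by writing $\delta_k=(V_{k+1}(s)-V_k(s))/\alpha_k$ and summing by parts. Moreover, if $M\le L$ and a pair has $N_k\ge L$ and $x_k\ge-2L$, then
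\begin{equation}\label{eq:ux}
|u_k\wedge0-x_k\wedge0|\le CLN_k^{-z},\qquad\text{and}\quad |u_k-x_k|\le CLN_k^{-z}\ \text{ if }u_k<0.
\end{equation}
Indeed, $u_k-x_k=\zeta(N_k)(y-x_k)$, and $x_k>2L$ implies $u_k>0$.

A \emph{run} of a pair is a set of consecutive uses before stage $T$. We identify it with an interval $I$ of use numbers and put $B(I)=\sum_{j\in I}j^{-b}$. Let $\xi_j=\delta_k-A_{V_k}(s_k,a_k)$ if the $j$th use occurs at stage $k$, and $\xi_j=0$ if it never occurs.

\begin{lemma}\label{lem:conc}
The following statements hold w.o.p.

(a) Any $\ell$ consecutive stages before $T$ visit every state.

(b) For every run $I$ and every $\epsilon>0$,
\[
\Big|\sum_{j\in I}j^{-b}\xi_j\Big|\le\epsilon B(I)+\frac{L^{1+b/2}}{\epsilon(\min I)^b},\qquad
\Big|\sum_{j\in I}\xi_j\Big|\le L\sqrt T.
\]

(c) Fix $\epsilon>0$ and at most $T^C$ sequences of events $\mathcal E_k\in\cF_{k+1}$. For each sequence and each interval of stages before $T$, let $n$ be the number of events that occur and let $q=\sum\Pb(\mathcal E_k|\cF_k)$. Then $q/2-L^2\le n\le2q+L^2$, and $q\le T^{-\epsilon}$ implies $n\le\sqrt L$.
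\end{lemma}
\begin{proof}
For (a), start from $\{s\}$ and repeatedly add the states from which every action enters the current set with positive probability. If this process stopped short of $\cS$, some deterministic strategy would keep the complement closed, contrary to Assumption \ref{as:mdp}. So from any history, $s$ is visited within $|\cS|$ stages with probability at least $1/C$, and (a) follows.

The $\xi_j$ are bounded martingale differences. Azuma's inequality gives the second bound in (b). It also bounds the first sum w.o.p. by $(L^{1+b/2}\sum_Ij^{-2b})^{1/2}$. Now use $\sum_Ij^{-2b}\le(\min I)^{-b}B(I)$ and the arithmetic--geometric mean inequality.

For (c), the process $\exp(\theta n-(e^\theta-1)q)$, started at any fixed stage, is a supermartingale for every real $\theta$. Its logarithm is therefore at most $L^{5/4}$ w.o.p. Take $\theta=-1$, $1$ and $\epsilon L$.
\end{proof}

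In all applications of (c), the sequences are indexed by a pair, a stage, an integer level and an element of a fixed finite set, so there are polynomially many of them.

\begin{lemma}\label{lem:drift}
For every $\epsilon>0$ there is $K=K(\epsilon)\ge1$ such that the following holds w.o.p. Let $v\in\mathcal V$, and let $I$ be a run of $(s,a)$ in which at most $|I|/K$ uses have $\|V_k-v\|>\epsilon$. Then the change of $x(s,a)$ over $I$ differs from $-\lambda A_v(s,a)B(I)$ by at most $4\lambda\epsilon B(I)+o(L)$.
\end{lemma}
\begin{proof}
The change equals $-\lambda\sum_Ij^{-b}(A_{V_k}(s,a)+\xi_j)$. Bound the noise terms with $j\le L$ trivially and the others by Lemma \ref{lem:conc}(b). This gives $|\sum_Ij^{-b}\xi_j|\le\epsilon B(I)+o(L)$. Replacing $A_{V_k}$ by $A_v$ at the uses with $\|V_k-v\|\le\epsilon$ changes the sum by at most $2\epsilon B(I)$. With $i=\min I$, any $d$ uses have total weight at most
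\[
Cd(i+d)^{-b}\le C(d/|I|)^{1-b}\,|I|(i+|I|)^{-b}\le C(d/|I|)^{1-b}B(I).
\]
So the remaining uses contribute an error of at most $\epsilon B(I)$ when $K$ is large.
\end{proof}

For softmax policy gradient in bandits, the logits have a constant sum, and this yields a lower bound on each of them \cite{lattimore}. Visit-count step sizes destroy that conservation law. The next lemma provides a substitute. Define
\[
\mu_k(s,a)=\frac{(N_k(s,a)+1)^b}{\sum_{a'}(N_k(s,a')+1)^b}.
\]

\begin{lemma}\label{lem:floor}
Fix $\epsilon>0$ and suppose $M\le L$. Then w.o.p., for all $k\le T$ and all $(s,a)$:

(a) $\sum_{a'}\mu_k(s,a')x_k(s,a')\ge-3H$;

(b) if $N_k(s)\ge L^{1+b}$ and $N_k(s,a)\ge L$, then $\log\pi_k(s,a)=x_k(s,a)\wedge0+o(L)$;

(c) $(N_k(s,a)+1)^be^{-x_k(s,a)}\le T^{1+\epsilon}$, and in particular $x_k(s,a)\ge-(1+\epsilon)L$.
\end{lemma}

The proof is given in the Appendix. Its main point is that the weighted mean in (a), plus $1/b$ times the entropy of $\mu_k(s,\cdot)$, has nonnegative drift up to small errors whenever it is low.

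Now fix $\kappa\in(0,1)$ and suppose $M\le\kappa L$. Since $\omega<b^m$, we can choose $\omega<\vartheta_0<\dots<\vartheta_m<1$ and $\eta>0$ such that
\begin{equation}\label{eq:scales}
\vartheta_{i-1}+5\eta\le b\vartheta_i\quad(1\le i\le m),\qquad \max\{\kappa,\vartheta_m,1/2\}<1-2\eta.
\end{equation}
Put $T_0=\lceil T^{1-\eta}\rceil$. Until the end of the proof of Theorem \ref{th:settle}, we work on the events of the preceding lemmas.

A pair with fewer than $L$ uses has $u_k\ge-\kappa L-o(L)$ by \eqref{eq:basic}, so its probability is at least $T^{-\kappa-o(1)}$. By Lemma \ref{lem:conc}(a),(c), every pair has therefore been used at least $L$ times by stage $T_0$. Also $N_{T_0}(s)\ge T^{1-2\eta}$ for every $s$. Apply Lemma \ref{lem:floor}(b) at horizon $T$, and Lemma \ref{lem:floor}(c) at every horizon $k\in[T_0,T]$. For any fixed $\epsilon>0$, we obtain w.o.p.
\begin{equation}\label{eq:window}
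\log\pi_k=x_k\wedge0+o(L),\qquad (N_k+1)^be^{-x_k}\le kT^{\epsilon}\qquad(T_0\le k\le T)
\end{equation}
for all pairs. In this window, $T^{-\omega-\eta}\le\alpha_k\le T^{-\omega+2\eta}$.

We separate the noise of the critic as in \cite{tsitsiklis}. Let $W_{T_0}=0$, and update only the entry
\[
W_{k+1}(s_k)=(1-\alpha_k)W_k(s_k)+\alpha_k(\delta_k-\E[\delta_k|\cF_k]).
\]
For given first and last visit numbers, $W_k(s)$ is a martingale sum with deterministic weights. Their squares sum to at most $\alpha(\lceil\sqrt T\rceil)\le e^{-L/(2\log L)}$. By Azuma's inequality and a union bound, w.o.p.
\[
\|W_k\|\le\sigma:=e^{-L/(5\log L)}\qquad(T_0\le k\le T).
\]
Note that $T^{-1/C}=o(\sigma)$ and $\sigma e^{CH}=o(1)$ for every $C$. If $\tilde\pi$ is any strategy, $U=V^{\tilde\pi}$ and $E=V_k-W_k-U$, then the Bellman equation for $U$ gives, at $s=s_k$,
\begin{equation}\label{eq:critic}
|(V_{k+1}-W_{k+1}-U)(s)|\le(1-\alpha_k)|E(s)|+\alpha_k\big(\gamma\|E\|+\sigma+C\|\pi_k(s,\cdot)-\tilde\pi(s,\cdot)\|_1\big).
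\end{equation}

Cut $[T_0,T)$ whenever a counter $N_k(s,a)$ first exceeds one of the numbers $T^{\vartheta_i}$. This produces a bounded number of \emph{epochs}. Every state has an action whose counter exceeds $T^{\vartheta_m}$. Hence, in each epoch, one of the $m$ intervals $(T^{\vartheta_{i-1}},T^{\vartheta_i}]$ contains no counter. Fix such an $i$ for the epoch. Call a pair \emph{old} if its counter exceeds $T^{\vartheta_i}$, and \emph{young} otherwise. Put $\bar\beta=T^{-b\vartheta_i}$ and
\[
w_k(s,a)=e^{x_k(s,a)\wedge0}\,\mathbf 1\{(s,a)\text{ is old}\},\qquad \tilde\pi_k(s,\cdot)\propto w_k(s,\cdot),\qquad U_k=V^{\tilde\pi_k}.
\]
By \eqref{eq:basic} and \eqref{eq:scales}, a young pair satisfies $\mu_k(1+|x_k|)\le CT^{\vartheta_{i-1}-b(1-2\eta)}=o(1)$. Lemma \ref{lem:floor}(a) therefore gives an old action with $x_k\ge-4H$ at every state. Thus
\begin{equation}\label{eq:norm}
\sum_aw_k(s,a)\ge1/\Lambda,\qquad\Lambda:=e^{4H}.
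\end{equation}

\begin{lemma}\label{lem:track}
W.o.p., in each epoch there are numbers $r_k\ge0$ such that
\[
\|V_k-U_k\|\le C\sigma+r_k,\qquad\sum_kr_k\le T^{\vartheta_{i-1}+4\eta}\le T^{-\eta}/\bar\beta.
\]
\end{lemma}
\begin{proof}
Let $q_k$ be the conditional probability of using a young pair at stage $k$. By Lemma \ref{lem:conc}(c), $\sum q_k\le CT^{\vartheta_{i-1}}$ over the epoch. By \eqref{eq:ux}, $\|\pi_k(s_k,\cdot)-\tilde\pi_k(s_k,\cdot)\|_1\le2q_k+\sigma$. Also $\|U_{k+1}-U_k\|\le C\bar\beta$.

Set $e_k(s)=(|(V_k-W_k-U_k)(s)|-C_0\sigma)^+$, where $C_0$ is large, and $f_k=C(\bar\beta+\alpha_kq_k)$. Then \eqref{eq:critic} gives
\[
e_{k+1}(s_k)\le(1-\alpha_k)e_k(s_k)+\alpha_k\gamma\|e_k\|+f_k,\qquad e_{k+1}(s)\le e_k(s)+f_k\quad(s\ne s_k).
\]
Divide the epoch into blocks of $\ell$ stages. Inside a block that starts at $k$, the norm of $e$ is at most $\|e_k\|$ plus the sum of $f$ so far. Every state is visited in a complete block, so
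\[
\|e_{k+\ell}\|\le\big(1-(1-\gamma)T^{-\omega-\eta}\big)\|e_k\|+\sum_{j=k}^{k+\ell-1}f_j.
\]
Solve this linear recursion. The terms $C\bar\beta$ contribute at most $C\ell\bar\beta T^{\omega+\eta}\le\sigma$ at each stage. Let $r_k$ be the contribution of the initial error and of the terms $C\alpha_jq_j$. Then
\[
\sum_kr_k\le C\ell T^{\omega+\eta}\big(1+T^{-\omega+2\eta+\vartheta_{i-1}}\big)\le T^{\vartheta_{i-1}+4\eta}.\qedhere
\]
\end{proof}

\begin{definition}
Fix $\epsilon,\iota>0$ and a finite $\epsilon/4$-net of $\mathcal V$. An \emph{$(\epsilon,\iota)$-plateau} consists of a net point $v$ and an interval $[t,t')\subset[T_0,T)$, with $t'=\lfloor tT^\iota\rfloor$, in which at most $T^{1-2\eta}$ stages have $\|V_k-v\|>\epsilon$. These stages are called \emph{exceptional}.
\end{definition}

The next proof uses a local form of the monotonicity argument for incremental policy iteration; compare \cite{wb}.

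\begin{lemma}\label{lem:exist}
For every $\epsilon\in(0,1)$ there is $\iota>0$ such that an $(\epsilon,\iota)$-plateau exists w.o.p.
\end{lemma}
\begin{proof}
Let $k_0$ be a stage of an epoch. Put $v=U_{k_0}$ and $\sigma_j=\sigma\Lambda^{2j}$. There are $m$ pairs, so for some $0\le j\le m$ no value $|A_v(s,a)|$ lies in $(\sigma_j,\sigma_{j+1}]$. Let $k_1$ be the first later stage of the epoch with $\|U_{k_1}-v\|>\sigma_{j+1}/4$. If there is none, let $k_1$ be the last stage of the epoch.

Consider an old pair with $A_v>\sigma_{j+1}$. By Lemma \ref{lem:track}, $A_{V_k}\ge\sigma-2r_k$ for $k_0\le k<k_1$. Lemma \ref{lem:conc}(b), with tolerance $\sigma$, then gives
\[
x_k-x_{k_0}\le\lambda\Big(2\bar\beta\sum_{k'}r_{k'}+L^2\bar\beta/\sigma\Big)\le\sigma\qquad(k_0\le k\le k_1).
\]
So $w_k\le w_{k_0}+\sigma$. Symmetrically, $w_k\ge w_{k_0}-\sigma$ if $A_v<-\sigma_{j+1}$. All other pairs have $|A_v|\le\sigma_j$. Since $\sum_aw_{k_0}(s,a)A_v(s,a)=0$, we obtain $\sum_aw_k(s,a)A_v(s,a)\le C\sigma_j$ at every state. By \eqref{eq:bellman} and \eqref{eq:norm},
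\[
U_k(s)-v(s)\le C\Lambda\sigma_j=o(\sigma_{j+1})\qquad(s\in\cS,\ k_0\le k\le k_1).
\]
Thus $U$ can leave the ball of radius $\sigma_{j+1}/4$ around $v$ only downwards. If it leaves, then
\[
\sum_s\big(U_{k_0}(s)-U_{k_1}(s)\big)\ge\tfrac12\|U_{k_1}-U_{k_0}\|.
\]

Start this construction at the beginning of the epoch and restart it at every exit. The last inequality telescopes, so the polygon through the restart values has length at most $2|\cS|/(1-\gamma)$. Each $U_k$ is within $\sigma_{m+1}=o(1)$ of the latest restart value. Hence $[T_0,T)$ splits into at most $C/\epsilon$ intervals, on each of which $U_k$ stays within $\epsilon/2+o(1)$ of one net point.

The endpoint ratios of these intervals have product $T/T_0\ge T^\eta/2$. So one ratio is at least $T^\iota$, for a constant $\iota>0$. On that interval, $V_k$ is within $\epsilon$ of the net point unless $r_k>\epsilon/4$. By Lemma \ref{lem:track} and \eqref{eq:scales}, this happens at most $T^{1-2\eta}$ times.
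\end{proof}

We now sort actions by the sign of their advantage, as is done for exact softmax policy gradient in \cite{agarwal}. The difficulty here is to bound the time that a neglected good action needs to return.

\begin{lemma}\label{lem:opt}
Fix $\epsilon,\iota>0$ and let $K=K(\epsilon)$. W.o.p., every $(\epsilon,\iota)$-plateau satisfies $\|v-V^*\|\le27|\cA|\epsilon/(1-\gamma)$, and every pair with $A_v\ge5\epsilon$ has $N_{t'}<2Kt$.
\end{lemma}
\begin{proof}
Call a pair \emph{bad} if $A_v\ge5\epsilon$ and \emph{good} if $A_v\le-5\epsilon$. Put $t''=\lceil t'/2\rceil$ and $D=\iota L/4$.

\emph{Step 1: frequently used pairs.} At most $2t$ stages before $t'$ have $\|V_k-v\|>\epsilon$. If a pair has $N_k\ge2Kt$ with $k\le t'$, then Lemma \ref{lem:drift} applies to the run of all its uses before $k$. For a bad pair this gives $x_k\le-t^{1-b}/C$, contradicting Lemma \ref{lem:floor}(c). This proves the second assertion. For a good pair it gives $x_k\ge t^{1-b}/C$, so that $u_k\ge0$ and $\pi_k\ge1/|\cA|$.

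\emph{Step 2: a good pair stays above $-\log t-2D$ on the plateau.} By \eqref{eq:window},
\begin{equation}\label{eq:start}
(N_t+1)^be^{-x_t}\le te^{D/2}.
\end{equation}
If $x$ reached $-\log t-2D$, there would therefore be a run, at levels below $-\log t-D$, over which $x$ falls by at least $D-C$. Exceptional uses at levels below $-\log t$ have total conditional probability at most $T^{1-2\eta+o(1)}/t\le T^{-\eta/2}$. So there are at most $\sqrt L$ of them. If the run has at least $K\sqrt L$ uses, Lemma \ref{lem:drift} bounds its fall by $o(L)$. A shorter run falls by $O(\sqrt L)$. Both cases are impossible.

\emph{Step 3: a good pair $(s,a)$ has $N_{t''}\ge2Kt$.} By Step 2 and the pigeonhole principle, there is an integer $0\le h\le\log t+2D$ such that $x_k\wedge0\in(-h-1,-h]$ at $t'T^{-o(1)}$ or more of the visits to $s$ in $[t,t'')$. Put $Z=t'e^{-h}\ge T^{\iota/2}/2$. By \eqref{eq:window} and Lemma \ref{lem:conc}(c), the number $n$ of uses at these visits satisfies
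\begin{equation}\label{eq:many}
n\ge ZT^{-o(1)}.
\end{equation}
If $h=0$, the claim follows. Suppose $h\ge1$, so that these $n$ uses have level at most $-h$. The number $d$ of exceptional uses at levels below $-h+D$ satisfies
\[
d\le T^{1-2\eta+o(1)}e^{-h+D}+L^2\le ZT^{-\iota/4}.
\]

Take the maximal runs in $[t,t'')$ whose levels are below $-h+D$. Keep those that contain one of the $n$ uses, and cut each after the last such use. Unless a run begins with the first use in $[t,t'')$, the value $x$ falls by at least $D-C$ over it. The conclusion of Lemma \ref{lem:drift} then fails, so the run is shorter than $K$ times its number of exceptional uses.

The possible initial run $I$ either obeys the same length bound or satisfies the hypothesis of Lemma \ref{lem:drift}. In the latter case $\lambda\epsilon B(I)\le CL$, because $x$ rises by at most $CL$ over $I$. We have $B(I)\ge|I|(N_t+|I|)^{-b}$ and $x_t<-h+D$. With \eqref{eq:start}, this yields
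\[
|I|\le(N_t+1)^bT^{o(1)}\le te^{-h}T^{3\iota/8+o(1)}\le ZT^{-\iota/2}.
\]
Altogether $n\le Kd+ZT^{-\iota/2}$, which contradicts \eqref{eq:many}. Hence $h=0$.

\emph{Step 4: the Bellman residual.} Fix $s$ and consider its visits in $[t'',t')$. There are at least $t'/(3\ell)$ of them. By \eqref{eq:basic}, Lemma \ref{lem:conc}(b) and \eqref{eq:scales}, the average of $\delta_k$, the average noise and the fraction of exceptional visits are all $o(1)$. So the average of $A_v(s,a_k)$ lies in $[-3\epsilon,3\epsilon]$. In particular, $\min_aA_v(s,a)\le3\epsilon$.

Bad actions take an $o(1)$ fraction of these visits. By Steps 1 and 3 and Lemma \ref{lem:conc}(c), any good action $a$ takes a fraction of at least $1/(3|\cA|)$. Thus
\[
-3\epsilon\le A_v(s,a)/(3|\cA|)+5\epsilon+o(1).
\]
Consequently $|\min_aA_v(s,a)|\le27|\cA|\epsilon$, and \eqref{eq:bellman} completes the proof.
\end{proof}

Define the settling time $\Theta_\epsilon=\inf\{k:\|V_j-V^*\|\le\epsilon\text{ for all }j\ge k\}$.

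\begin{theorem}\label{th:settle}
For all $\epsilon_0>0$, $\kappa\in(0,1)$ and $Q>0$ there is a constant $C$, independent of $\pe$, such that
\[
\Pb(\Theta_{\epsilon_0}>T)\le CT^{-Q}\qquad\text{for all }T\ge e^{M/\kappa}.
\]
In particular, $\E\Theta_{\epsilon_0}\le e^{M/\kappa}+C$.
\end{theorem}
\begin{proof}
Choose $\epsilon\in(0,1)$ so that $\epsilon_1:=28|\cA|\epsilon/(1-\gamma)\le\min\{\epsilon_0/2,\Delta_{\min}/10\}$, and take a plateau from Lemma \ref{lem:exist}. By Lemma \ref{lem:opt}, each suboptimal pair $(s,a)$ has $A_v(s,a)\ge5\epsilon$, and hence $N_{t'}(s,a)<2Kt$. By \eqref{eq:window} and Lemma \ref{lem:conc}(c), it has $x_k>-\iota L/2$ at no more than $tT^{\iota/2+o(1)}$ visits to $s$ in the plateau. Since $x_k(s,a)$ is constant between visits, Lemma \ref{lem:conc}(a) gives the same bound for the number of such stages. So there is a nonexceptional stage $k_0$ at which all suboptimal pairs have $x_{k_0}\le-\iota L/2$. At this stage $\|V_{k_0}-V^*\|\le\epsilon_1$.

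We show by induction that $\|V_k-W_k-V^*\|\le\epsilon_1+\sigma$ for $k_0\le k\le T$. If this holds up to $k$, then $\|V_j-V^*\|\le2\epsilon_1$ for $k_0\le j\le k$. Lemma \ref{lem:drift}, with $v=V^*$ and tolerance $2\epsilon_1$, gives $x_k\le-\iota L/2+o(L)$ for all suboptimal pairs. By \eqref{eq:window}, their probabilities are $o(1)$. Apply \eqref{eq:critic} with $\tilde\pi$ equal to $\pi_k$ conditioned on the optimal actions, so that $U=V^*$. Since $\gamma(\epsilon_1+\sigma)+o(1)\le\epsilon_1$, the induction continues.

Thus $\|V_T-V^*\|\le\epsilon_0$ w.o.p. whenever $M\le\kappa\log T$. Summing the failure probabilities over all horizons from $T$ onwards proves the theorem.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:mdp} and \ref{as:step} hold, and let $p_-=-\infty$. Let $\tau>0$, $p_+\in\mathbb R$ and the initial values be arbitrary. For suboptimal pairs put
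\[
\nu(s,a)=\Big(\frac{(1-b)\tau}{\beta_0\Delta(s,a)}\Big)^{1/(1-b)},\qquad
\Gamma=\sum_{\Delta(s,a)>0}\Delta(s,a)\nu(s,a).
\]

(a) For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $T\ge1$ and all $\pe$,
\begin{equation}\label{eq:regret}
\E R_T\le(1+\epsilon)\,\Gamma(\log T)^{1/(1-b)}+C_\epsilon\exp\big((1+\epsilon)\|\pe\|/\tau\big).
\end{equation}

(b) For every fixed $\pe$, $V_T\to V^*$ almost surely. Moreover, $\|V^{\pi_T}-V^*\|=T^{-1+o(1)}$ almost surely and in expectation.

(c) For every fixed $\pe$ and every suboptimal pair, almost surely and in expectation,
\[
\frac{N_T(s,a)}{(\log T)^{1/(1-b)}}\to\nu(s,a),\qquad\text{and hence}\qquad\frac{R_T}{(\log T)^{1/(1-b)}}\to\Gamma.
\]
\end{theorem}
\begin{proof}
Fix a suboptimal pair and a small $\epsilon<\Delta_{\min}/8$. Write $B_n=\sum_{j\le n}j^{-b}=n^{1-b}/(1-b)+O(1)$. By Lemma \ref{lem:drift}, w.o.p. either $N_T<K\Theta_\epsilon$ or
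\begin{equation}\label{eq:count}
|x_T+\lambda\Delta B_{N_T}|\le4\lambda\epsilon B_{N_T}+o(L).
\end{equation}
If $M\le L$, Lemma \ref{lem:floor}(c) therefore gives, w.o.p.,
\begin{equation}\label{eq:upper}
N_T\le K\Theta_\epsilon+\Big(\frac{1+2\epsilon}{1-4\epsilon/\Delta}\Big)^{1/(1-b)}\nu L^{1/(1-b)}.
\end{equation}
The complementary event contributes $O(1)$ to $\E N_T$, and so do bounded values of $T$. If $M>L$, then $N_T\le T<e^M$. Take expectations and use Theorem \ref{th:settle} with $1/\kappa=1+\epsilon$. Summing over pairs and renaming $\epsilon$ proves (a).

Now fix $\pe$. W.o.p. $\Theta_\epsilon\le T^\epsilon$, so $N_T\le T^{2\epsilon}$ by \eqref{eq:upper}. By \eqref{eq:window} and Lemma \ref{lem:conc}(a),(c), some $k\in[T/2,T)$ must then have $x_k\le-(1-3\epsilon)L$. Lemma \ref{lem:drift} gives $x_T\le x_k+o(L)$. Hence, w.o.p.,
\begin{equation}\label{eq:last}
-(1+\epsilon)L\le x_T\le-(1-4\epsilon)L,\qquad T^{-1-2\epsilon}\le\pi_T(s,a)\le T^{-1+5\epsilon}.
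\end{equation}
By \eqref{eq:bellman}, $\|V^{\pi_T}-V^*\|$ is within constant factors of the largest probability of a suboptimal pair. Together with Theorem \ref{th:settle} and the Borel--Cantelli lemma, this proves (b).

Finally, \eqref{eq:last} shows that $x_T/L\to-1$ almost surely, so $N_T\to\infty$. Thus \eqref{eq:count} holds for all large $T$ almost surely. Letting $\epsilon\to0$ along a sequence gives $\lambda\Delta B_{N_T}/L\to1$, which is the almost sure part of (c). For the expectations, Fatou's lemma gives the lower limit and \eqref{eq:upper} gives the upper limit.
\end{proof}

The transfer rate need not even vanish. Suppose $\zeta(n)=\zeta_\infty+(1-\zeta_\infty)\zeta'(n)$, where $0\le\zeta_\infty<1$ and $\zeta'$ is admissible. Regard $(1-\zeta_\infty)\pn+\zeta_\infty\pe$ as the native preference. This gives TACT with transfer rate $\zeta'$, so (b) and (c) hold with $\beta_0$ replaced by $(1-\zeta_\infty)\beta_0$.

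\section{Performance analysis}\label{sec:perf}
We first examine transfer. The following result covers both the jumpstart seen in the simulations of \cite{tact} and negative transfer. It assumes $\zeta(0)=1$, as holds for the rate $\zeta(n)=\theta^n$ used there.

\begin{theorem}\label{th:transfer}
In the setting of Theorem \ref{th:main}, let $\zeta(0)=1$. Let $\mathcal U$ be a set of pairs that omits at least one action at every state. Put $\pe=-\tau M$ on $\mathcal U$ and $\pe=0$ elsewhere. Fix $\epsilon\in(0,1)$ and let $T_M=\lfloor e^{(1-\epsilon)M}\rfloor$. As $M\to\infty$, the probability that a pair of $\mathcal U$ is used before $T_M$ tends to zero. In particular:

(a) if $\mathcal U$ is the set of suboptimal pairs, then $\Pb(R_{T_M}=0)\to1$;

(b) if $\mathcal U$ consists of the optimal actions of a state that also has a suboptimal action, then $\E R_{T_M}\ge e^{(1-\epsilon-o(1))M}$.
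\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:floor}(a) with $T=\lceil e^M\rceil$. Until $\mathcal U$ is first used, its pairs have $x=O(1)$ and $u=-M+O(1)$. The other actions at each state carry $\mu$-mass at least $1/|\cA|$. While the bound of Lemma \ref{lem:floor}(a) holds, one of them therefore has $x\ge-CH$, and hence $u\ge-CH$. At each such stage, $\mathcal U$ is used with conditional probability at most $e^{-M+o(M)}$. Summing over $T_M$ stages proves the first claim and (a). In case (b), every visit to the given state before $\mathcal U$ is used adds at least $\Delta_{\min}$ to the regret, and Lemma \ref{lem:conc}(a) counts these visits.
\end{proof}

So the factor $1+\epsilon$ in the exponential in \eqref{eq:regret} cannot be replaced by any number below $1$, however fast $\zeta$ decays. The reason is that the transferred preference of an action starts to fade only after that action has been tried. Up to stage $T_M$, a correct transfer saves regret of order $M^{1/(1-b)}$, while a wrong one can cost an amount exponential in $M$.

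Next we examine the projection. Without an upper limit, a lagging critic can make the actor commit to a mediocre action. A related effect of baselines in policy gradient is described in \cite{chung}.

\begin{theorem}\label{th:proj}
Consider one state and four actions with deterministic costs $0$, $1/3$, $2/3$ and $1$. Let $V_0=1/(1-\gamma)$ and $\pn^{(0)}=\pe=0$, and let Assumption \ref{as:step} hold. Use the symmetric projection $p_\pm=\pm\pt$, where $\pt\in(0,\infty]$ may depend on $T$. Then $\E R_T\ge T^{1/3-o(1)}$, uniformly in $\pt$. For fixed finite $\pt$ the expected regret is linear, and for $\pt=\infty$ it is $T^{1-o(1)}$.
\end{theorem}
\begin{proof}
Put $P=\pt/\tau$. The action of cost $1$ always has probability at least $e^{-2P}/4$, so $\E R_T\ge Te^{-2P}/4$. It remains to prove $\E R_T\ge T^{-o(1)}\min\{T,e^P\}$ for $P\ge L/3$. We measure preferences in units of $\tau$.

Let $n_1=\lceil e^{\sqrt{\log L}}\rceil$ and $n_2=\lceil e^{(\log L)^2}\rceil$. Consider the path that uses cost $1$ on $[0,n_1)$, cost $2/3$ on $[n_1,n_2)$, and cost $1/3$ on $[n_2,T')$, where $T'$ is chosen below. Put $j_i=\lfloor1/(2\alpha(n_i))\rfloor$. Since $\alpha(n)\le n^{-1/\log\log n}$,
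\begin{equation}\label{eq:lag}
j_1^{1-b}/\log n_2\to\infty,\qquad j_2^{1-b}/L\to\infty.
\end{equation}

In the first phase $\delta_k=0$, so this phase has probability $4^{-n_1}$. Each later phase starts with $-\delta_k\ge1/3$, and each stage multiplies $-\delta_k$ by $1-(1-\gamma)\alpha_k$. In the phase starting at $n_i$, we thus have $-\delta_k\ge1/6$ for the first $j_i$ uses and $-\delta_k\ge0$ throughout. After $j$ uses, the overall preference of the current action is nonnegative and at least
\[
\min\big\{P,\ (j\wedge j_i)^{1-b}/C-C\big\}.
\]
In the second phase the other preferences are zero. Its negative log-probability is therefore at most $C+Cn_2(e^{-P}+e^{-j_1^{1-b}/C})$, which is $O(1)$ by \eqref{eq:lag}. At the end of that phase, the preference of the action of cost $2/3$ is at most
\[
\lambda\sum_{j\ge0}e^{-(1-\gamma)j\alpha(n_1+j)}\le C_2n_1,
\]
because $\omega<1$.

Take $T'=\lfloor\min\{T,e^{P-C_2n_1}\}\rfloor$, which exceeds $n_2$. In the third phase, each of the first $Cn_1^{1/(1-b)}$ uses has negative log-probability at most $Cn_1$. The remaining uses contribute at most
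\[
C+CT'e^{C_2n_1}\big(e^{-P}+e^{-j_2^{1-b}/C}\big)=O(1).
\]
Since $n_1=L^{o(1)}$, the whole path has probability $T^{-o(1)}$. On this path $R_T\ge T'/3$, and the claim follows.
\end{proof}

\section{Conclusion}\label{sec:conc}
With a one-sided projection, TACT reaches the exact optimum at every temperature. Its expected regret follows an explicit law whose order can be made $(\log T)^{1+\epsilon}$ without any knowledge of the instance. We also found the sharp exponential order of the cost of negative transfer, and showed that no symmetric projection gives polylogarithmic expected regret on all instances.

Two limitations remain. The constant $C_\epsilon$ in \eqref{eq:regret} depends on the MDP, and we have not bounded it polynomially. Also, Assumption \ref{as:step} excludes the nearly harmonic schedules used in the simulations of \cite{tact}, and we do not know whether $\omega<b^m$ can be relaxed to $\omega<b$.

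\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:floor}]
We may assume $\epsilon<1/2$. Fix $s$, and index the process by the number $n$ of visits to $s$ so far, up to stage $T$. Stop it when some $x_a$ first falls below $-2L$. Steps 1--4 concern the process before this time. Put
\[
j_a=N_a+1,\qquad g_a=j_a^b,\qquad G=\sum_ag_a\ge n^b,\qquad\mu_a=g_a/G,
\]
\[
F=\sum_a\mu_a\big(x_a-b^{-1}\log\mu_a\big),\qquad Y_a^0=x_a-b^{-1}\log\mu_a-F.
\]
Then $\sum_a\mu_aY_a^0=0$ and $F\ge\min_ax_a\ge-2L$. Let $n_*=\lceil L^{1+b}\rceil$ and $j_*=L^{1+b/2}$. Call $a$ \emph{seasoned} if $j_a>j_*$. For $n\le n_*$, \eqref{eq:basic} gives $F\ge-CL^{1-b^2}=-o(H)$. For $n\ge n_*$, the unseasoned actions have total $\mu$-mass at most $|\cA|j_*^b/G=o(1)$.

\emph{Step 1: one update.} Suppose $a$ is used with TD error $\delta$, and mark the new values by primes. Put $h_a=(j_a+1)^b-j_a^b$ and $\chi_a=h_a/(G+h_a)$. Then
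\begin{equation}\label{eq:chi}
\chi_a\le\min\{1/j_a,1/G\},\qquad\log\frac{j_a\chi_a}{b\mu_a}=O(1/j_a).
\end{equation}
We have $g_a'x_a'-g_ax_a=-\lambda\delta+h_ax_a'$. The function $\sum_{a'}g_{a'}\log(G/g_{a'})$ has partial derivative $-\log\mu_a$ in $g_a$, and this derivative is nonincreasing in $g_a$. Hence $G'F'-GF\ge-\lambda\delta+h_a(x_a'-b^{-1}\log\mu_a')$. It follows that
\begin{equation}\label{eq:F}
F'-F\ge-\lambda\delta/G'+\chi_a\big(Y_a^0-Cj_a^{-b}\big).
\end{equation}

\emph{Step 2: nonnegative drift.} Suppose $n\ge n_*$ and $F\le-H$. Let $\rho=C_1L(j_*^b/G)^{z/b}$, where $C_1$ is a large constant. For seasoned $a$ define
\[
Y_a=Y_a^0+(u_a\wedge0-x_a)+\log\frac{j_a\chi_a}{b\mu_a}+\rho.
\]
The term $x_a$ cancels, so $|Y_a|\le CL$. By \eqref{eq:ux} and \eqref{eq:chi},
\begin{equation}\label{eq:Y}
Y_a^0\ge Y_a-\rho-CLj_a^{-z}.
\end{equation}
The definition gives the identity $\mu_ae^{Y_a}=e^{u_a\wedge0}\chi_a\,G^{1/b}e^{\rho-F}/b$. So $\pi_a\chi_a$ equals $\mu_ae^{Y_a}$ times a positive factor that does not depend on $a$. We claim that
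\begin{equation}\label{eq:pos}
\sum_{a\text{ seasoned}}\mu_aY_ae^{Y_a}\ge0,\qquad\text{and hence}\qquad\sum_{a\text{ seasoned}}\pi_a\chi_aY_a\ge0.
\end{equation}

If some seasoned $a$ has $u_a\ge0$, then $Y_a\ge-b^{-1}\log\mu_a+H-C\ge1-\log\mu_a$. Its term in the first sum is at least $1$, while the other terms sum to at least $-1/e$.

Otherwise, \eqref{eq:ux} gives $Y_a\ge Y_a^0+\rho-CLj_a^{-z}$ for all seasoned $a$. Unseasoned actions have $|Y_a^0|\le CL$. Since $z\le b$, we also have $\mu_aj_a^{-z}\le\mu_a^{z/b}j_a^{-z}=G^{-z/b}$. Using $\sum_a\mu_aY_a^0=0$, we obtain
\[
\sum_{a\text{ seasoned}}\mu_aY_a\ge\rho/2-CLj_*^b/G-CLG^{-z/b}.
\]
Here $C$ does not depend on $C_1$, so the right side is nonnegative for large $C_1$. Since $Ye^Y\ge Y$ for all real $Y$, \eqref{eq:pos} follows.

\emph{Step 3: concentration.} Let $X_n=\chi_aY_a$ if $n\ge n_*$, $F\le-H$, the process has not stopped, and the chosen action $a$ is seasoned. Otherwise let $X_n=0$. By \eqref{eq:pos}, $X_n$ has nonnegative conditional mean. Each action is used at most once at each value of $j_a$, so \eqref{eq:chi} gives $|X_n|\le CL/j_*$ and $\sum X_n^2\le CL^2/j_*$.

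With $\theta=L^{b/4}$ we have $|\theta X_n|\le1/2$. The product $\prod(1-\theta X_n)$, started at any fixed index, is a nonnegative supermartingale. Its logarithm is therefore at most $L^{1+b/8}$ w.o.p. Since $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$, w.o.p. every interval of indices satisfies
\[
\sum X_n\ge-\theta\sum X_n^2-L^{1+b/8}/\theta\ge-CL^{1-b/8}=-o(H).
\]

\emph{Step 4: the remaining errors.} Sum \eqref{eq:F} over an interval of indices $n\ge n_*$ on which $F\le-H$, and use \eqref{eq:Y}. Besides $\sum X_n$, there are four contributions.
\begin{itemize}
\item By \eqref{eq:basic}, the partial sums of $\delta$ are $O(G^{\omega'/b})$ for any fixed $\omega'\in(\omega,b)$. Summation by parts gives $\sum\delta/G'=O(1)$.
\item The unseasoned uses contribute at least $-CL\sum\chi_a\ge-CL(j_*/n_*)^b$.
\item Since $\chi_a=(G'-G)/G'$ and $G'\le2G$, comparison with an integral gives $\sum\chi_a\rho\le CL(j_*/n_*)^z$.
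\item The other errors of seasoned uses total at most $CL\sum_{j>j_*}j^{-1-z}\le CLj_*^{-z}$.
\end{itemize}
Each of these is $O(L^{1-bz/2})=o(H)$. So $F$ falls by at most $o(H)$ on such an interval. By \eqref{eq:F} and $\chi_a\le n_*^{-b}$, a step that starts above $-H$ ends above $-H-C-CLn_*^{-b}=-H-o(H)$. Hence $F\ge-2H$ before the stopping time. The entropy of $\mu$ is at most $\log|\cA|$, so (a) holds before that time.

Unseasoned actions have $|x_a|=o(H)$. For $n\ge n_*$, (a) therefore gives a seasoned action with $x_a\ge-4H$, and $u_a\ge-5H$ by \eqref{eq:ux}. Thus $e^{-5H}\le\sum_ae^{u_a\wedge0}\le|\cA|$. With \eqref{eq:ux}, this proves (b) before the stopping time.

\emph{Step 5: removing the stopping time.} By \eqref{eq:basic}, an action with $x_a\le-(1+\epsilon/3)L$ has $N_a\ge L^{1/(1-b)}/C\ge n_*$. By (b), its probability is at most $T^{-1-\epsilon/4}$. Lemma \ref{lem:conc}(c) allows at most $\sqrt L$ uses of so small a probability. Hence, up to and including the stopping time,
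\[
x_a\ge-(1+\epsilon/3)L-C\sqrt L\ge-(1+\epsilon/2)L.
\]
So w.o.p. the process is not stopped, and (a) and (b) hold for all $k\le T$.

The last bound also proves (c) when $N_a\le L^{3/b}$, and (c) is trivial when $x_a\ge0$. In the remaining case, consider the last $\lfloor N_a^b\rfloor$ uses of $a$. Each changed $x_a$ by $O(N_a^{-b})$, so all had level at most $x_a+C$. By (b), each had probability at most $e^{x_a}T^{o(1)}$. Apply Lemma \ref{lem:conc}(c) to the events that $(s,a)$ is used while $\pi_k(s,a)\le e^{-h}$, for integers $0\le h\le3L$. This gives $\lfloor N_a^b\rfloor\le T^{1+o(1)}e^{x_a}+L^2$. Since $N_a^b>L^3$, (c) follows.
\end{proof}

\end{document}
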